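# Age of Gossip When Edges Are Added

Claude

*Autonomous unpublished manuscript*

## Abstract

We study version age in undirected gossip networks on $n$ nodes, where each node divides a unit push rate equally among its neighbors. A new edge dilutes the old ones, so it can make a node less fresh. We ask how stale a network can be made by adding edges. For a single node the answer asymptotically depends only on its degree $d$: the largest version age over all supergraphs is $(1+o(1))\big(\frac{n}{d+1}+\ln n\big)$. For $G(n,p)$ with $d=np\to\infty$, the largest average version age over all supergraphs is asymptotically almost surely $\Theta\big(\ln n+\sqrt{n/d}+n\ln d/d^2\big)$. Consequently, the threshold for logarithmic average age to survive every addition of edges is $p=1/\ln^2 n$. Both results come from an analogue, for push gossip, of Kac's return time formula.

## 1 Introduction

Links in a peer-to-peer or sensor network are often created by the participants and not by a designer. A freshness guarantee for the designed topology is most useful if it still holds after such links appear.

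We measure freshness by the version age of information. Yates [1] showed that it is logarithmic on $K_n$ and linear on $\overline{K_n}$. Srivastava and Ulukus [2] bounded it on grids, generalized rings and hypercubes. Maranzatto [3] treated complete bipartite graphs, random regular graphs and $G(n,p)$, where the average age becomes logarithmic at $p=\Theta(\ln n/n)$. Maranzatto and Michelen [4] identified the age with a first passage time and determined its order on all bounded-degree graphs. Their general upper bound contains the maximum degree as a factor, so it does not control dense supergraphs.

The threshold argument of [3] uses the statement that adding an edge never increases version age [3, Appendix A], which is also quoted in [5]. This statement fails already on three nodes (see our Appendix A). We therefore ask: *how stale can a given network be made by adding edges?* We answer this to first order for any node of any graph, and up to constant factors for the average over $G(n,p)$ when $np\to\infty$. An adversary who modifies a random graph in one direction is familiar from semirandom models [6].

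The closest techniques come from rumor spreading. Giakkoupis [7] proved that synchronous push from any node reaches a dominating set in $O(\log n)$ rounds. His extension to other target sets uses push and pull together. Acan et al. [8] gave a linear bound on the expected spreading time in every connected graph. Daknama, Panagiotou and Reisser [9] studied an adversary who deletes edges from an expander. Our main inequality uses push alone and applies to every target set in every graph. The results are stated in Section 3.

## 2 System Model and Background

### 2.1 Version Age of Information

Let $G=(\mathcal N,E)$ be a simple undirected graph on $n$ nodes, not necessarily connected, with degrees $d_u$. A source creates versions at rate $\lambda_e$ and sends its current version to each node at rate $\lambda/n$. Node $u$ sends its version to each neighbor at rate $\lambda/d_u$. All clocks are independent Poisson processes, and nodes keep the newest version they have seen.

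The version age $v_G(S)$ is the limiting expected number of versions by which the freshest node of $S$ trails the source. It is proportional to $\lambda_e/\lambda$, so we set $\lambda=\lambda_e=1$. Write $a_u(S)$ for the number of neighbors of $u$ in $S$, and $N(S)=\{u\notin S:a_u(S)>0\}$. Yates [1] proved that, for nonempty $S$,

$$v_G(S)=\frac{1+\sum_{u\in N(S)}\frac{a_u(S)}{d_u}\,v_G(S\cup\{u\})}{\frac{|S|}{n}+\sum_{u\in N(S)}\frac{a_u(S)}{d_u}}. \tag{1}$$

### 2.2 Passage Times

We use the percolation representation of [4]. Give each arc $u\to w$ of $G$ an exponential length of rate $1/d_u$, and each node $u$ an exponential delay $\omega_u$ of rate $1/n$, all independent. Let $T(u,S)$ be the length of a shortest directed path from $u$ to $S$. This is the time for a rumor pushed from $u$ to reach $S$. Put

$$S_t=\{u:T(u,S)\le t\},\qquad \zeta_S=\min_u\big(\omega_u+T(u,S)\big).$$

The *backward chain* $S_t$ is Markov: a node $u\in N(S_t)$ joins at rate $a_u(S_t)/d_u$. Moreover,

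$$\mathbb P\big[\zeta_S>t\mid (S_r)_{r\ge0}\big]=\exp\Big(-\frac1n\int_0^t|S_r|\,dr\Big). \tag{2}$$

Conditioning on the first transition shows that $\mathbb E\zeta_S$ satisfies (1). Hence $v_G(S)=\mathbb E\zeta_S\le n$. Equation (2) also gives

$$\sum_u\mathbb E\big(\zeta_S-T(u,S)\big)^+=\mathbb E\int_0^{\zeta_S}|S_r|\,dr=n. \tag{3}$$

Both $T(u,S)$ and $\zeta_S$ are nonincreasing in $S$. By the Markov property, if $X$ is either of them, then

$$\mathbb P[X>s+t]\le\mathbb P[X>s]\,\mathbb P[X>t]. \tag{4}$$

We also use two forward chains. In $F_t=\{w:T(u,\{w\})\le t\}$, each member $w$ recruits each outside neighbor at rate $1/d_w$. The chain $I_t=\{w:\zeta_{\{w\}}\le t\}$ starts empty and has the same dynamics, except that each node also joins spontaneously at rate $1/n$.

### 2.3 Random Graphs

In $G(n,p)$ each edge is present independently with probability $p$. We write a.a.s. for "with probability tending to one". A function $p^*$ is a *threshold* for a property if the property holds a.a.s. when $p/p^*\to\infty$ and fails a.a.s. when $p/p^*\to0$. It is *sharp* if these conclusions hold for $p\ge(1+\epsilon)p^*$ and $p\le(1-\epsilon)p^*$ respectively, for every fixed $\epsilon>0$.

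## 3 Notation and Summary of Results

We write $N[S]=S\cup N(S)$, $v_G(i)=v_G(\{i\})$ and $\bar v(G)=\frac1n\sum_i v_G(i)$. A supergraph $G\supseteq H$ has the same nodes as $H$. In statements about arbitrary graphs, $o(1)$ terms and the meaning of "large $n$" are uniform over graphs and sets. Throughout,

$$\kappa=\sqrt{\ln n},\qquad \ell=\ln n+3\kappa .$$

**Theorem 1.** *For every graph $G$ on $n$ nodes and every nonempty set $S$,*

$$v_G(S)\le\frac{2n}{|N[S]|}+4\ln n\qquad\text{and}\qquad v_G(S)\le(1+o(1))\Big(\frac{n}{|N[S]|}+\ln n\Big).$$

*For every graph $H$ on $n$ nodes and every node $i$,*

$$\max_{G\supseteq H}v_G(i)=(1+o(1))\Big(\frac{n}{\deg_H(i)+1}+\ln n\Big).$$

**Corollary 1.**

1. *Every graph satisfies $\bar v(G)\le(1+o(1))(\alpha(G)+\ln n)$, where $\alpha(G)$ is the independence number.*
2. *In $K_{L,R}$ with $1\le|L|\le|R|$, each node of $R$ has version age $(1+o(1))\big(\frac n{|L|+1}+\ln n\big)$.*

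**Theorem 2.** *Let $H\sim G(n,p)$ with $d=np\to\infty$, and put $\Psi=\sqrt{n/d}+n\ln d/d^2$. There are absolute constants $c,C>0$ such that a.a.s.*

$$\max\{(1-o(1))\ln n,\ c\Psi\}\le\max_{G\supseteq H}\bar v(G)\le(1+o(1))\ln n+C\Psi .$$

**Corollary 2.** *Fix $\gamma>1$. In $G(n,p)$, the property "every supergraph has average version age at most $\gamma\ln n$" has threshold $1/\ln^2n$. The property "every node of every supergraph has version age at most $\gamma\ln n$" has sharp threshold $1/((\gamma-1)\ln n)$.*

The tool behind these results is the following inequality.

**Theorem 3.** *Let $G$ be a graph on $n$ nodes, let $S$ be nonempty, and let $0\le c_u\le a_u(S)$ for all $u$. Terms with $c_u=0$ are omitted. Then*

$$\sum_u c_u\,\mathbb E\,T(u,S)\le n+4\ln n\sum_u c_u, \tag{5}$$

*and for large $n$,*

$$\sum_u c_u\,\mathbb E\big(T(u,S)-\ell\big)^+\le(1+2e^{-\kappa})n+12\kappa\sum_u c_u. \tag{6}$$

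To interpret Theorem 3, take $S=\{i\}$ with $d_i\ge 1$. By Kac's formula [10], a random walk on a connected graph, started at a uniform neighbor of $i$, reaches $i$ after $2|E|/d_i-1$ steps on average. A pushed rumor with the same start needs expected time at most $(1+o(1))(n/d_i+\ln n)$. The number of edges is replaced by the number of nodes.

Theorem 1 says that a node's own degree guarantees its freshness, with no assumption on expansion or on other degrees. To first order, it is also the only guarantee for that node which survives added edges. Corollary 1.2 replaces the four regimes of [3, Theorem 1] by one asymptotic formula. In Theorem 2, the two terms of $\Psi$ correspond to two attacks: creating $\sqrt{nd}$ hubs, and turning the complement of an independent set into a clique. They exchange dominance at $d=n^{2/3+o(1)}$.

## 4 A Return Time Inequality

We prove Theorem 3 by examining the target set for which it is closest to failing.

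**Lemma 1.** *Fix $x,y_0\ge0$ and put $h_S(u)=\mathbb E(T(u,S)-x)^+$. Suppose that $\sum_{u:\,h_S(u)>y_0}a_u(S)\le M$ for every nonempty $S$. Then for all $y\ge y_0$,*

$$\Gamma(y):=\max_{S\ne\emptyset}\sum_{u\in N(S)}a_u(S)\big(h_S(u)-y\big)^+\le n-1+2Me^{-(y-y_0)/2}.$$

*Proof.* Fix $y\ge y_0$ and a set $S$ attaining the maximum. Abbreviate $a_u=a_u(S)$, $T_u=T(u,S)$ and $S+w=S\cup\{w\}$. All sums below are restricted to components that meet $S$, where $h_S$ is finite. Note that $h_S$ vanishes on $S$.

We need two inequalities. The first is

$$\sum_{w\in N(S)}\frac{a_w}{d_w}\big(h_S(u)-h_{S+w}(u)\big)\le1, \tag{7}$$

in which every term is nonnegative. For $u\notin S$, let $J$ be the first jump time of the backward chain. Then (7) follows by taking expectations in $(T_u-x)^+\le J+(T_u-J-x)^+$ and multiplying by the total jump rate. For $u\in S$ it is trivial.

The second is that, for $w\in N(S)$,

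$$h_S(w)\le1+\frac1{d_w}\sum_{u\sim w}h_S(u). \tag{8}$$

Indeed, $(T_w-x)^+\le(T_u-x)^++(T_w-T_u)^+$, and

$$\frac1{d_w}\sum_{u\sim w}(T_w-T_u)^+=\int_0^{T_w}\frac{a_w(S_t)}{d_w}\,dt .$$

The right side is the joining rate of $w$ integrated until $w$ joins, so it has mean one.

Let $\varphi(t)=(t-y)^+$ and $\chi_u=\mathbf 1\{h_S(u)>y\}$. By convexity,

$$\varphi(t)\ge\varphi(h_S(u))+\chi_u\big(t-h_S(u)\big)\quad\text{for all }t. \tag{9}$$

For $w\in N(S)$ we have $a_u(S+w)=a_u+\mathbf 1\{u\sim w\}$. The maximality of $S$ and (9) give

$$\begin{aligned}
0&\ge\sum_u a_u(S+w)\varphi(h_{S+w}(u))-\sum_u a_u\varphi(h_S(u))\\
&\ge\sum_{u\sim w}\varphi(h_S(u))-\sum_u(a_u+1)\chi_u\big(h_S(u)-h_{S+w}(u)\big).
\end{aligned}$$

By (8), and (9) applied at $w$, the first sum on the last line is at least $d_w\big(\varphi(h_S(w))-\chi_w\big)$. Multiply by $a_w/d_w$, sum over $w\in N(S)$, and use (7). This yields

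$$\Gamma(y)\le\sum_u\chi_u+2\sum_u a_u\chi_u\le n-1+2\sum_u a_u\chi_u. \tag{10}$$

In particular, $\Gamma(y_0)\le n-1+2M$.

The function $\Gamma$ is continuous and piecewise linear. Using the same set $S$ at another level $y'$ shows that $\Gamma(y')\ge\Gamma(y)-(y'-y)\sum_u a_u\chi_u$. So $\Gamma'(y)=-\sum_u a_u\chi_u$ wherever the derivative exists. Inequality (10) now says that $e^{y/2}(\Gamma(y)-n+1)$ is nonincreasing, which proves the lemma. ∎

Lemma 1 alone gives (5). To obtain the coefficient one on $\ln n$ we need a better value of $M$. We find it by running the backward and forward chains for about $\frac12\ln n$ time each.

**Lemma 2.** *For large $n$ and every nonempty $S$, the set $U=\{u\in N(S):\mathbb P[T(u,S)>\ell]>5/\kappa\}$ satisfies $\sum_{u\in U}a_u(S)<ne^{2\kappa}$.*

*Proof.* Suppose that $M:=\sum_{u\in U}a_u(S)\ge ne^{2\kappa}$. Draw $u\in U$ with probability $\mu_u=a_u(S)/M$, independently of everything else. We will show that $\mathbb P[T(u,S)>\ell]\le5/\kappa$, contradicting the definition of $U$. Set

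$$\beta=\kappa(1-e^{-1/\kappa}),\qquad s_0=\tfrac12\ln n+\kappa,\qquad t_0=s_0/\beta .$$

Since $1/\beta\le1+1/\kappa$, we have $s_0+t_0\le\ell$ for large $n$.

*The backward half.* The counting process $a_z(t):=a_z(S_t)$ has intensity $\nu_z(t)=\sum_{w\sim z,\,w\notin S_t}a_w(t)/d_w$. Put

$$D_z(t)=\beta\int_0^t\nu_z(r)\,dr-a_z(t)+a_z(0),\qquad \Lambda_z=\sup_{t\le t_0}D_z(t)\ge0 .$$

By the choice of $\beta$, the process $e^{D_z(t)/\kappa}$ is a martingale of mean one. The maximal inequality gives $\mathbb P[\Lambda_z\ge r]\le e^{-r/\kappa}$, so $\mathbb E\Lambda_z\le\kappa$.

Let $S'=S_{t_0}$, and let $Q_{wz}=\mathbf 1\{w\sim z\}/d_w$ for $w,z\notin S'$, with zero rows for isolated nodes. View $a(t)$, $\mu$ and $\Lambda$ as row vectors restricted to $\mathcal N\setminus S'$. Then, coordinatewise for $t\le t_0$,

$$a(t)\ge M\mu-\Lambda+\beta\int_0^ta(r)Q\,dr .$$

Both $Q$ and $a$ are nonnegative, so repeated substitution gives $a(t)\ge(M\mu-\Lambda)e^{\beta tQ}$. As $a(t)$ is nondecreasing,

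$$M\mu e^{sQ}\le a(t_0)+\Lambda e^{sQ}\qquad(0\le s\le s_0).$$

Sum this over $B_s=\{z\notin S':a_z(S')<e^s\}$. The row sums of $Q$ are at most one, and therefore

$$\mathbb E\sum_{z\in B_s}(\mu e^{sQ})_z\le\frac{e^s(n+n\kappa)}M\le(1+\kappa)e^{s-2\kappa}. \tag{11}$$

*The forward half.* Using fresh arc lengths, run the forward chain $F_s$ from $u$, and let $\rho$ be the first time it meets $S'$. By the Markov property, $\rho$ has the law of $(T(u,S)-t_0)^+$. It suffices to show that $\mathbb P[\rho>s_0]\le5/\kappa$. Define

$$k_s=|F_s|,\qquad b_s=|F_s\cap B_s|\,\mathbf 1\{s<\rho\},\qquad Y_s=\sum_{w\in F_s}\frac{a_w(S')}{d_w}.$$

Since $Y_s$ is the rate of hitting $S'$, we have $\mathbb E\int_0^\rho Y_s\,ds\le1$.

A path with $j$ arcs has length at most $s$ with probability at most $s^j/j!$ times the product of its rates. Summing over paths that avoid $S'$ gives $\mathbb P[z\in F_s,\ s<\rho\mid S']\le(\mu e^{sQ})_z$. Thus (11) bounds $\mathbb E b_s$.

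Let $g_s$ be the total jump rate of $F_s$. For $s<\rho$ we have $Y_s\ge e^s\sum_{w\in F_s\setminus B_s}1/d_w$, which implies

$$Y_s\ge\frac{e^s(k_s-b_s)}n,\qquad g_s\ge\sum_{w\in F_s\setminus B_s}\Big(1-\frac{k_s}{d_w}\Big)\ge k_s-b_s-k_sY_s. \tag{12}$$

The second estimate adapts the dominating set argument of [7, Claim 6].

The process $Z_s=\sum_{1\le j<k_{s\wedge\rho}}1/j-\int_0^{s\wedge\rho}(g_r/k_r)\,dr$ is a martingale. Its quadratic variation is at most $\sum_j j^{-2}$, so $\mathbb E\sup|Z|\le3$ by Doob's inequality. By (12), for $s<\rho$,

$$1+\ln k_s\ge s-\int_0^s\frac{b_r}{k_r}\,dr-\int_0^\rho Y_r\,dr-\sup|Z|. \tag{13}$$

Consider the event that

$$\int_0^\rho Y_r\,dr+\sup|Z|\le\kappa-2\qquad\text{and}\qquad\int_0^{s_0}e^{\kappa-r}b_r\,dr\le\tfrac12. \tag{14}$$

By Markov's inequality it fails with probability at most $4/(\kappa-2)+2s_0(1+\kappa)e^{-\kappa}$, which is at most $5/\kappa$ for large $n$.

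Suppose that (14) holds and $\rho>s_0$. If $k_r\ge e^{r-\kappa}$ for all $r\le s$, where $s\le s_0$, then (13) gives $\ln k_s\ge s-\kappa+\frac12$. Since $k$ is nondecreasing, the bound $k_r\ge e^{r-\kappa}$ extends to $r\le s+\frac12$. It holds at $r=0$, and hence on all of $[0,s_0]$. Now (12) gives

$$\int_{s_0-1}^{s_0}Y_s\,ds\ge\frac{e^{2s_0-2-\kappa}}n\int_{s_0-1}^{s_0}e^{\kappa-s}(k_s-b_s)\,ds\ge\frac{e^{\kappa-2}}2>\kappa .$$

This contradicts (14). So (14) implies $\rho\le s_0$. ∎

*Proof (Theorem 3).* In the notation of Lemma 1, $\sum_u c_uh_S(u)\le\Gamma(y)+y\sum_u c_u$. For (5), take $x=y_0=0$, $M=n^2/2$ and $y=4\ln n$.

For (6), take $x=\ell$. If $u\in N(S)\setminus U$, then (4) gives $h_S(u)\le\ell\sum_{j\ge1}(5/\kappa)^j\le6\kappa$ for large $n$. By Lemma 2 we may apply Lemma 1 with $y_0=6\kappa$, $M=ne^{2\kappa}$ and $y=12\kappa$. ∎

## 5 Arbitrary Graphs

We first transfer Theorem 3 to version age, losing a constant factor on the degree term.

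**Lemma 3.** *Let $m=|N[S]|$. Then $v_G(S)\le2n/m+4\ln n$, and for large $n$,*

$$\mathbb E(\zeta_S-\ell)^+\le3n/m+12\kappa .$$

*Proof.* Average the inequality $(\zeta_S-x)^+\le(\zeta_S-T(u,S))^++(T(u,S)-x)^+$ over $u\in N[S]$. By (3), the first term contributes at most $n/m$ in expectation. For the second, take $c_u=\mathbf 1\{u\in N(S)\}$ and use (5) when $x=0$, or (6) when $x=\ell$. ∎

The lower bounds come from the next lemma.

**Lemma 4.** *Suppose that $i$ has degree $d$, that its neighbors all have degree $\Delta\le n$, and that every node other than $i$ has degree at least $D\ge1$. Then*

$$v_G(i)\ge\frac{\Delta+d(\ln D-4)}{d+1}.$$

*Proof.* Let $S=\{i,u\}$ with $u\sim i$. The sum of the degrees in $S_t$ has drift $\sum_{w\notin S_t}a_w(S_t)$, which is at most that sum. Its mean is therefore at most $2ne^t$, and so $\mathbb E|S_t|\le2+2ne^t/D$. By (2), $\mathbb P[\zeta_S\le t]\le4e^t/D$. Integrating the complementary probability over $[0,\ln D]$ gives $v_G(S)\ge\ln D-4$. Now apply (1) to $\{i\}$, where the denominator is at most $(d+1)/\Delta$. ∎

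To remove the loss in Lemma 3, we split $N[S]$ into two parts. One part is absorbed early by the backward chain and then waits for the source. The other part makes $N[S_t]$ grow to linear size. The two mechanisms compete, and their rates add up to about $m/n$. A similar distinction between absorbing and expanding the boundary is used for push-pull in [7].

*Proof (Theorem 1).* The first bound is in Lemma 3. For the second, put $m=|N[S]|$ and $\theta=n/m$. Suppose that for some $\epsilon>0$ there is a sequence of examples, with $n\to\infty$, in which $v_G(S)>(1+\epsilon)(\theta+\ln n)$.

Lemma 3 forces $\theta\ge\frac\epsilon3\ln n$ eventually. Hence $\theta\to\infty$, $\kappa=o(\theta)$ and $v_G(S)=O(\theta)$. By (4) and Markov's inequality, $\zeta_S/\theta$ has a uniform exponential tail. We will prove that for every fixed $t>0$,

$$\limsup_{n\to\infty}\mathbb P[\zeta_S>\ell+t\theta]\le e^{-t}. \tag{15}$$

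Integrating (15), using this tail for domination, gives $v_G(S)\le\ell+(1+o(1))\theta$. That is the desired contradiction.

Fix $0<\delta<1/3$ and put $\tau=\delta^2\theta$. Define

$$A=\{u\in N(S):d_u\ge\tau\},\qquad f_z=\sum_{u\in A,\,u\sim z}\frac1{d_u},\qquad W=\Big\{z:f_z\ge\frac1{\delta^5\theta}\Big\}.$$

Note that $\sum_zf_z=|A|\le m$. Let $A_1=\{u\in A:a_u(W)\ge\delta d_u\}$, let $A_2=A\setminus A_1$, and let $q=|A_2|/m$.

*Step 1: absorption.* For each $u\in A$ fix one arc from $u$ into $S$. These arcs are independent, and the arc of $u$ has length at most $\tau$ with probability at least $\tau/(2d_u)$. Thus $a_z(S_\tau)$ dominates a sum of independent indicators with mean at least $\tau f_z/2$. For $z\in W$, Chebyshev's inequality gives

$$\mathbb P[a_z(S_\tau)<\tau f_z/4]\le\frac8{\tau f_z}\le8\delta^3 .$$

Condition on $S_\tau$ and apply (6) to it. Use the weight $c_z=\tau f_z/4$ when $z\in W$ and $a_z(S_\tau)\ge\tau f_z/4$, and the weight zero otherwise. By Markov's inequality, for large $n$,

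$$\sum_{z\in W}f_z\,\mathbb P[z\notin S_{\ell+2\tau}]\le8\delta^3m+\frac{8n}{\tau^2}+\frac{12\kappa m}\tau\le9\delta^3m .$$

The left side equals $\mathbb E\sum_{u\in A}a_u(W\setminus S_{\ell+2\tau})/d_u$. Every $u\in A_1$ with $a_u(S_{\ell+2\tau})<\delta d_u/2$ contributes at least $\delta/2$ to this sum. The expected number of such nodes is therefore at most $18\delta^2m$. Each other node of $A_1$ has joined by time $\ell+3\tau$ with conditional probability at least $1-e^{-\delta\tau/2}=1-o(1)$.

Put $t_1=\ell+\delta\theta\ge\ell+3\tau$. A node of $N(S)\setminus A$ is outside $S_{t_1}$ with probability at most $e^{-1/\delta}\le\delta^2$. Altogether, the expected number of nodes of $N[S]\setminus A_2$ outside $S_{t_1}$ is at most $20\delta^2m$. Hence

$$\mathbb P\big[|S_{t_1}|<(1-q-\delta)m\big]\le20\delta. \tag{16}$$

*Step 2: expansion.* Let $\sigma$ be the first time $r$ at which $|N[S_r]|\ge\delta^6n$. A node $z\notin N[S_r]$ has no neighbor in $S_r$, so it enters $N[S_r]$ at rate at least $f_z$. Before $\sigma$, the drift of $|N[S_r]|$ is thus at least

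$$\sum_{z\notin W}f_z-\frac{\delta^6n}{\delta^5\theta}\ge(1-\delta)qm-\delta m\ge(q-2\delta)\frac n\theta .$$

It follows that $e^{(q-2\delta)^+r/\theta}\,(n-|N[S_r]|)$, stopped at $\sigma$, is a supermartingale. Therefore

$$\mathbb P[\sigma>t\theta]\le\frac{e^{-(q-2\delta)t}}{1-\delta^6}. \tag{17}$$

*Step 3: combining the two.* Lemma 3 applied to $S_\sigma$, together with the strong Markov property, gives

$$\mathbb P[\sigma\le t\theta,\ \zeta_S>t_1+t\theta]\le\frac{3\delta^{-6}+12\kappa}{\delta\theta}=o(1).$$

Now condition on the whole backward chain, which determines $\sigma$. If $|S_{t_1}|\ge(1-q-\delta)m$, then (2) bounds the conditional probability of $\zeta_S>t_1+t\theta$ by $e^{-(1-q-\delta)t}$. With (16) and (17) we obtain

$$\mathbb P[\zeta_S>\ell+(t+\delta)\theta]\le\frac{e^{-(1-3\delta)t}}{1-\delta^6}+20\delta+o(1).$$

Replacing $t$ by $t-\delta$ and letting $\delta\to0$ proves (15).

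Finally, adding edges cannot decrease the degree of $i$, so the upper bound on $\max_{G\supseteq H}v_G(i)$ follows. For the lower bound, add every edge not incident to $i$. Lemma 4 applies with $d=\deg_H(i)$, $\Delta=n-1$ and $D=n-2$, and gives $v_G(i)\ge\frac{n-\ln n}{d+1}+\ln n-O(1)$. ∎

*Proof (Corollary 1).* For part 1, average Theorem 1 over the nodes and use the Caro–Wei bound $\sum_i1/(d_i+1)\le\alpha(G)$ (see [11]).

For part 2, the upper bound is Theorem 1. Lemma 4 with $d=D=|L|$ and $\Delta=|R|$ gives the lower bound $n/(|L|+1)+\ln|L|-O(1)$. The two match because $\ln(n/|L|)=o(n/|L|+\ln n)$. ∎

## 6 Erdős–Rényi Random Graphs

For supergraphs of $G(n,p)$, Theorem 1 alone gives an average age of order at most $n/d+\ln n$. To improve this we group the nodes by their new degrees. Within each group, Lemma 3 supplies an initial set of informed nodes, and the random edges then reach almost all the others. We use three properties of $G(n,p)$, verified in Appendix B.

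**Lemma 5.** *Let $H\sim G(n,p)$ with $d=np\to\infty$, and let $k_0=\lceil32n\ln d/d\rceil$. The following hold a.a.s.*

1. *At most $n/d^2$ nodes have degree outside $[d/2,2d]$.*
2. *Any disjoint sets $X,Y$, each of size at least $k_0$, are joined by at least $p|X||Y|/2$ edges.*
3. *If $d\le\sqrt n$, there is an independent set of size $\lceil n\ln d/d\rceil$.*

The initial set comes from the next lemma, which holds in every graph.

**Lemma 6.** *Let $B$ be a set of $b$ nodes with degrees in $(D/2,D]$, and let $k$ be an integer with $1\le k\le b/8$. Let $\xi$ be the first time at which $|I_t\cap B|=k$. For large $n$,*

$$\mathbb E\xi\le\ell+O\Big(\frac{nk}{bD}+\frac nk+\kappa\Big).$$

*Proof.* Let $S$ be a uniform subset of $B$ of size $s=\lfloor b/(8k)\rfloor\ge b/(16k)$, independent of the lengths and delays. Let $Z=\{z:d_z>k\}$ and $X=\sum_{z\notin Z}\binom{a_z(S)}2$. Then

$$\mathbb EX\le\frac{s^2}{b^2}\sum_{z\notin Z}\binom{a_z(B)}2\le\frac{s^2}{b^2}\cdot\frac{kbD}2\le\frac{sD}{16}.$$

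Call $S$ *good* if $X\le sD/4$. This has probability at least $3/4$. Since $a\le1+\binom a2$ for integers $a\ge1$,

$$\frac{sD}2\le\sum_za_z(S)\le\sum_{z\in Z}a_z(S)+|N[S]|+X .$$

So a good set has $|N[S]|\ge sD/8$ or $\sum_{z\in Z}a_z(S)\ge sD/8$.

In the first case we apply Lemma 3 to $S$. In the second, $S_t$ meets $Z$ after expected time at most $8n/(sD)$. At that time $|N[S_t]|>k$, and we apply Lemma 3 to $S_t$. Either way, each fixed good set satisfies

$$\mathbb E(\zeta_S-\ell)^+\le\frac{24n}{sD}+\frac{3n}k+12\kappa. \tag{18}$$

Now condition on the lengths and delays instead. With probability at least $1-sk/b\ge7/8$, the set $S$ avoids the first $k$ nodes of $B$ to join $I_t$, and then $\zeta_S\ge\xi$. With probability at least $5/8$ this happens and $S$ is good. Hence $\frac58\mathbb E(\xi-\ell)^+$ is at most the right side of (18). ∎

*Proof (Theorem 2).* Assume that $H$ has the properties in Lemma 5, and put $D_*=\sqrt{nd}$.

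*Upper bound.* Let $G\supseteq H$ be arbitrary. Degrees now refer to $G$. Nodes of degree less than $d/2$ contribute at most $n/d^2$ to $\bar v(G)$, since each has age at most $n$. By Lemma 3, nodes of degree greater than $D_*$ have age at most $\ell+12\kappa+3\sqrt{n/d}$.

Divide the remaining nodes into groups with degrees in $(D/2,D]$, where $D=2^{-j}D_*\ge d/2$ and $j\ge0$. Fix a group $B$ of size $b$, and set

$$k=k_0+\lceil D_*+D^2/d\rceil .$$

We claim that

$$\frac1n\sum_{u\in B}v_G(u)\le\frac{b\ell}n+O\Big(\frac{b\kappa}n+\frac kD+\frac bk+\frac Dd\Big(1+\ln\frac{D_*}D\Big)+\frac{k_0\ln n}n\Big). \tag{19}$$

If $b<8k$, this follows by applying Lemma 3 to each node. Otherwise, write $\sum_{u\in B}v_G(u)=\mathbb E\int_0^\infty|B\setminus I_t|\,dt$ and divide the integral into three periods.

- The period up to $\xi$ contributes at most $b\,\mathbb E\xi$, which Lemma 6 bounds.
- While $|I_t\cap B|=j$ with $k\le j<b-k_0$, Lemma 5.2 shows that this count increases at rate at least $pj(b-j)/(2D)$. That value of $j$ contributes at most $2D/(pj)$. The total is at most $(2D/p)(1+\ln(n/k))$, and $n/k\le(D_*/D)^2$.
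- Once $k_0$ nodes remain, each remaining node $u$ has expected further wait at most $v_G(u)$, by the Markov property and monotonicity in the informed set. By Lemma 3 this is at most $4n/D+4\ln n$.

Adding these contributions and dividing by $n$ gives (19).

Now sum (19) over the $O(\ln n)$ groups. The values of $D$ form a geometric sequence in $[d/2,D_*]$, and the sizes $b$ sum to at most $n$. Together with the two excluded sets of nodes, this gives

$$\bar v(G)\le\ell+O\Big(\kappa+\frac{k_0}d+\frac{D_*}d+\frac n{D_*}+\frac{k_0\ln^2n}n\Big).$$

Here $D_*/d=n/D_*=\sqrt{n/d}$ and $k_0/d=O(n\ln d/d^2)$. The last term is at most $k_0/d$ if $d\le n/\ln^2n$, and is $o(1)$ otherwise. This proves the upper bound.

*Lower bound.* Taking $G=K_n$ gives $(1-o(1))\ln n$ by Lemma 4. It remains to obtain each term of $\Psi$ when that term exceeds $\ln n$. By (1),

$$v_G(u)\ge\Big(\frac1n+\sum_{w\sim u}\frac1{d_w}\Big)^{-1}. \tag{20}$$

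Suppose that $\sqrt{n/d}>\ln n$. Choose $\lceil D_*\rceil=o(n)$ hubs and join each to every other node. All degrees are now at least $D_*$. For a non-hub of degree at most $2d$ in $H$, the expression in parentheses in (20) is at most

$$\frac1n+\frac{\lceil D_*\rceil}{n-1}+\frac{2d}{D_*}=O\big(\sqrt{d/n}\big).$$

This covers $(1-o(1))n$ nodes, so $\bar v(G)=\Omega(\sqrt{n/d})$.

Suppose that $n\ln d/d^2>\ln n$, so that $d\le\sqrt n$. Take the independent set of Lemma 5.3, which has size $o(n)$, and turn its complement into a clique. At least half the nodes of the independent set have at most $2d$ neighbors, each now of degree $(1-o(1))n$. By (20) these nodes have age $\Omega(n/d)$. Hence $\bar v(G)=\Omega(n\ln d/d^2)$. ∎

*Proof (Corollary 2).* Both properties are preserved by adding edges. For the first we may therefore assume $np\to\infty$. Then $\Psi=o(\ln n)$ if $p\ln^2n\to\infty$, while $\Psi/\ln n\to\infty$ if $p\ln^2n\to0$. Theorem 2 gives the threshold.

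For the second it suffices to take $p=(1\pm\epsilon)/((\gamma-1)\ln n)$ with $0<\epsilon<1$. By the Chernoff bound, all degrees are then $(1+o(1))np$ a.a.s. By Theorem 1, the largest age of a node in a supergraph is $(1+o(1))(1/p+\ln n)$. ∎

## 7 Remarks

The random regular graphs of fixed degree $d\ge3$ have logarithmic age [3, 4], but added edges can destroy this completely. Every $d$-regular graph has an independent set of size $\lceil n/(d+1)\rceil$. Turning its complement into a clique gives average age $\Theta(n)$ by (20).

The asymptotic bounds require very large $n$, whereas (5) and the first bound of Theorem 1 hold for every $n$. We do not know whether $v_G(i)\le n/(d_i+1)+\ln n+O(1)$ holds in all graphs. We also leave open the leading constants in Theorem 2, and whether the threshold at $1/\ln^2n$ is sharp.

## Appendix A

We show that one added edge can increase version age. Let $H$ have nodes $1,2,3$ and the single edge $12$, and let $G$ be obtained by adding the edge $23$. Equation (1) gives $v_H(\{1,2\})=3/2$ and $v_G(\{1,2\})=6/5$. Therefore

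$$v_H(1)=\frac{1+\frac32}{\frac13+1}=\frac{15}8<\frac{48}{25}=\frac{1+\frac12\cdot\frac65}{\frac13+\frac12}=v_G(1).$$

## Appendix B

*Proof (Lemma 5).* By the Chernoff bound, a given degree lies outside $[d/2,2d]$ with probability $e^{-\Omega(d)}$. By Markov's inequality, part 1 fails with probability at most $d^2e^{-\Omega(d)}=o(1)$.

For part 2, averaging over subsets reduces the claim to $|X|=|Y|=k_0$. We have $pk_0\ge32\ln d$ and, for large $d$, $en/k_0\le d$. The Chernoff bound and a union bound give failure probability at most

$$\binom n{k_0}^2e^{-pk_0^2/8}\le e^{2k_0\ln d-4k_0\ln d}=o(1).$$

Part 3 follows from Frieze's theorem [12]: if $d\to\infty$ and $d=o(n)$, then a.a.s. the independence number of $G(n,d/n)$ is $(2+o(1))n\ln d/d$. ∎
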